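\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{rmk}{\noindent{\bf Remark.}}{\par\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oB}{\overline{B}}
\newcommand{\mc}{\operatorname{mincut}}

\begin{document}

\title{Securely Computing a Sum Over Networks With Two-Way Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

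\begin{abstract}
A sink node wants the finite-field sum of messages held by several sources, while a wiretapper observes any $r$ edges. We study this problem when links can be used in both directions. Codes may be interactive and nonlinear, with a fixed schedule and a private key at every node. For half-duplex (undirected) networks, we give a linear program of polynomial size whose value is achievable with all messages hidden. This value is the capacity of every such network when $r=1$. It is also the capacity when the sources and the sink are connected through links of at least $r$ parallel edges each, and when $r$ is at least half the minimum cut. In the remaining cases, the capacity exceeds it by a factor of at most $(1+\sqrt2)/2$. The capacity can lie strictly below the cut-set bounds, and our converse applies a linking lemma for submodular functions to the entropy of the keys. For Eulerian networks, which include all full-duplex networks, we determine the capacity for every $r$. When only the sum has to be hidden, we determine the capacity for every $r$ on all half-duplex and all Eulerian networks.
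\end{abstract}

\section{Introduction}
This paper concerns the rate at which a network can compute a sum in the presence of a wiretapper. Several source nodes hold independent messages, and a sink node must recover their sum without error. Every edge has unit capacity. The wiretapper chooses at most $r$ edges, and the nodes do not know which. Following Xu, Ge and Liu \cite{XGL}, we call a code \emph{secure} if it hides all the messages, and \emph{user secure} if it hides their sum.

The upper bound in \cite{XGL} rests on the observation that edges which bring information \emph{towards} a cut matter, because they can carry keys that protect it. In many networks such edges are always present, since each link works in both directions. A half-duplex link then has to divide its time between data going one way and keys going the other. We ask for the best rate in this setting. Although it allows cycles, interaction and keys generated at relays, it turns out to admit exact answers on arbitrary topologies.

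\subsection{Related Works}
Without a wiretapper, computing a sum is dual to multicasting, and the capacity of a directed network is the minimum cut $C_{min}$ \cite{KEHM,RD}. The multicast capacity of an undirected network is given by a linear program over orientations \cite{LLL}.

For directed acyclic networks, Guang, Bai and Yeung \cite{GBY} proved an upper bound on the secure capacity and achieved the rate $C_{min}-r$. Xu et al.\ \cite{XGL} gave another upper bound and studied user security, which was treated further in \cite{BGY}. Bounds for more general target and security functions appear in \cite{XCG,ZF}. The bounds in these works do not meet in general.

With one source, the problem is that of secure network coding \cite{CY}. If every node may generate keys, its capacity on directed networks with unit edges is as hard to find as that of multiple unicast \cite{HHLK13}. Keys sent on backward edges were used in \cite{CHK,HHLK14}, and in \cite{MFPD} for undirected and bidirected combination networks. The existence of secure codes between two nodes of an undirected network is studied in \cite{Jain,Ando}. Sun \cite{Sun} determined the total communication and the randomness needed for interactive summation against colluding parties. Our concern is instead the throughput of a given graph whose edges are tapped.

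We borrow several ideas. Submodularity is the standard tool for converses in multiterminal key agreement \cite{CN,NN}, and Chan \cite{Chan} related that problem to orientations. Our linking lemma is a real-valued, multiterminal relative of Tutte's linking theorem \cite{Tutte} and of the reduction lemma of Hind and Oellermann \cite{HO}. Its main step is the uncrossing behind the Bixby--Coullard inequality \cite{Oxley}. Our construction uses the transfer matrices of \cite{KM}, and it regards a linear relay as a constraint without a direction, as in \cite{KEHM}.

\subsection{Contributions and Organization}
Let $\lambda$ be the least number of edges whose removal disconnects some source from the sink, ignoring directions. Let $\lambda_S$ be the least number that disconnects all sources from the sink. Let $\mu\geq1$ be the largest integer such that the sources and the sink are connected through links of at least $\mu$ parallel edges each. Write $a^+=\max\{a,0\}$. With private keys allowed at all nodes, we prove the following.
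\begin{enumerate}
\item For half-duplex networks, we define a linear program of polynomial size with value $L(r)$. The secure capacity equals $L(r)$ if $r\leq\mu$ or $r\geq\lambda/2$. This covers $r=1$ on every network, and every $r$ when $\lambda\leq2\mu+2$. For $\mu<r<\lambda/2$, we show only that the capacity lies between $L(r)$ and $\frac{1+\sqrt2}{2}L(r)$.
\item For Eulerian networks and every $r$, the secure capacity is $\min\{C_{min},2C_{min}-r\}^+$. Thus the two-way counterpart of the bound in \cite{XGL} is tight on all of these networks.
\item For every $r$, the user secure capacity is $\min\{L(0),\lambda_S-r\}^+$ on half-duplex networks and $\min\{C_{min},\lambda_S-r\}^+$ on Eulerian networks.
\end{enumerate}
The upper bounds hold for all codes. The lower bounds use linear codes over any given finite field, with no keys at relays.

Section \ref{s2} sets up the model and the cut-set bounds. Section \ref{s3} introduces the linear program through an example and proves the converse. Section \ref{s4} constructs the codes and derives the first two results. Section \ref{s5} treats user security, and Section \ref{s6} concludes.

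\section{Model and Preliminaries}\label{s2}
\subsection{Model and Secure Conditions}
A network $\N=(V,E)$ is a connected loopless multigraph with a nonempty set $S$ of sources and a sink $\rho\notin S$. The nodes of $T=S\cup\{\rho\}$ are \emph{terminals}, and the others are \emph{relays}. The $m_{uv}$ edges joining $u$ and $v$ form a \emph{link}.

In a \emph{half-duplex} network, all edges are undirected. In a \emph{directed} network, all edges are directed, and $In(v)$ and $Out(v)$ denote the edges entering and leaving $v$. Cycles are allowed, including cycles through terminals. A directed network is \emph{Eulerian} if $|In(v)|=|Out(v)|$ for all $v$. A full-duplex network, in which the edges come in opposite pairs, is Eulerian.

In an $(l,n)$ code, each source $\sigma$ has a uniform message $\bM_\sigma\in\F^l$, and each node $v$ has a key $\bK_v$ with finite range. All messages and keys are independent. Let $\bX_v$ consist of the key and the message, if any, of $v$. The code follows a fixed schedule of transmissions. In each one, a node sends a symbol of $\F$ over an incident edge, respecting its direction if it has one. The symbol is an arbitrary function of the sender's $\bX_v$ and of the symbols it has received so far. Each edge is used at most $n$ times in total. At the end, the sink must output $f(\bM_S)=\sum_{\sigma\in S}\bM_\sigma$ without error.

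Let $\bY_W$ denote all symbols sent over the edges of $W$. At security level $r$, we require one of the following for all $W\subseteq E$ with $|W|\leq r$:
\begin{align}
(\text{secure})\qquad & I(\bM_S;\bY_W)=0,\label{sec}\\
(\text{user secure})\qquad & I(f(\bM_S);\bY_W)=0.\label{usec}
\end{align}
The capacities $\widehat C(\N,f,r)$ and $\widehat C_{us}(\N,f,r)$ are the suprema of $l/n$ under (\ref{sec}) and (\ref{usec}), respectively, with $l=0$ allowed. Keys are permitted under both conditions, as in \cite{BGY}. Entropies are taken to base $q$.

For $B\subseteq V$, put $\oB=V\setminus B$, and let $\delta(B)$ be the set of edges with exactly one end in $B$. We call $B$ a \emph{source side} if $B\cap S\neq\emptyset$ and $\rho\notin B$. It is \emph{global} if in addition $S\subseteq B$. Thus $\lambda$ and $\lambda_S$ are the minima of $|\delta(B)|$ over source sides and over global source sides. In a directed network, $C_{min}$ and $G_{min}$ are the corresponding minima when only edges leaving $B$ are counted. In an Eulerian network, $\lambda=2C_{min}$ and $\lambda_S=2G_{min}$.

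An \emph{orientation} of a half-duplex network is a family of reals $x_{uv}\geq0$ with $x_{uv}+x_{vu}=m_{uv}$. Put
\[
x(B)=\sum_{u\in B,\,v\notin B}x_{uv},\qquad
\mc_x(\sigma,\rho)=\min_{B:\ \sigma\in B,\ \rho\notin B}x(B),\qquad
C_0=\max_x\min_{\sigma\in S}\mc_x(\sigma,\rho).
\]
For a real function $w$ on nodes, write $w(B)=\sum_{v\in B}w(v)$. Suppose that $w(V)=0$ and $x(B)+w(B)\geq0$ for all $B$. Gale's theorem \cite{Gale} then gives a flow $\varphi$ with $0\leq\varphi_{uv}\leq x_{uv}$ and net inflow $w(v)$ at each $v$. Hence $x'_{uv}=x_{uv}-\varphi_{uv}+\varphi_{vu}$ is an orientation with
\begin{equation}\label{reor}
x'(B)=x(B)+w(B)\quad\text{for all }B\subseteq V.
\end{equation}

\subsection{Existing Bounds}
For acyclic networks, the upper bounds in \cite{XGL} have the form $\min\{C_{min},A_{min}-r\}$ for security and $\min\{C_{min},G_{min}-r\}$ for user security. Here $A_{min}$ counts the edges of a cut together with edges that separate it from the other sources. In our model, $\delta(B)$ plays the role of this enlarged cut. We record the resulting bounds with a proof that covers interaction.

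\begin{lemma}\label{cut}
We have $\widehat C(\N,f,r)\leq(\lambda-r)^+$ and $\widehat C_{us}(\N,f,r)\leq(\lambda_S-r)^+$. Both capacities are at most $C_{min}$ if $\N$ is directed, and at most $C_0$ if $\N$ is half-duplex.
\end{lemma}
\begin{pf}
Let $B$ be a source side, and put $\Sigma_B=\sum_{\sigma\in B\cap S}\bM_\sigma$. The pair $(\bX_{\oB},\bY_{\delta(B)})$ determines everything known to the nodes of $\oB$, and so determines $\Sigma_B$. Since $H(\Sigma_B|\bX_{\oB})=l$,
\begin{equation}\label{need}
I(\bM_S;\bY_{\delta(B)}|\bX_{\oB})\geq l.
\end{equation}
A symbol entering $B$ is a function of $\bX_{\oB}$ and the earlier symbols on $\delta(B)$. So at least $l$ symbols leave $B$. This gives the bound $C_{min}$. It also gives $C_0$, on taking an orientation in which $nx_{uv}$ is at least the number of symbols sent from $u$ to $v$.

Each event $\{\bY_{\delta(B)}=y\}$ is the intersection of an event about $\bX_B$ and an event about $\bX_{\oB}$. Hence $\bX_B$ and $\bX_{\oB}$ remain independent given $\bY_{\delta(B)}$, and
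\[
H(\Sigma_B|\bY_{\delta(B)})=H(\Sigma_B|\bY_{\delta(B)},\bX_{\oB})=0.
\]
Take $W\subseteq\delta(B)$ of size $\min\{r,|\delta(B)|\}$. Under (\ref{sec}), or under (\ref{usec}) with $B$ global, we get
$l=H(\Sigma_B|\bY_W)\leq H(\bY_{\delta(B)}|\bY_W)\leq n(|\delta(B)|-r)^+$.
\end{pf}

\section{A New Upper Bound}\label{s3}
Throughout this section, $\N$ is half-duplex. We start with a network on which Lemma \ref{cut} is not tight.

\begin{example}\label{ex}
Take terminals $t_0=\rho,t_1,t_2$ and relays $v_0,v_1,v_2$. For $i\neq j$, join $t_i$ to $v_j$ by three edges, and join $v_i$ to $v_j$ by one edge. There are $21$ edges, and $\lambda=\lambda_S=6$. Let $N_i=\{t_i\}\cup\{v_j:j\neq i\}$. Each direction of each edge leaves exactly one of the six sets $\{t_i\},N_i$. Thus every orientation satisfies
\begin{equation}\label{six}
\sum_{i=0}^2\big(x(\{t_i\})+x(N_i)\big)=21.
\end{equation}
Four of these sets are source sides, so $C_0\leq21/4$. We will see that equality holds. For $r=1$, Lemma \ref{cut} therefore gives the upper bound $5$. We will show that the secure capacity is $19/4$.
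\end{example}

The reason for the loss is that an extra amount $r$ must fit through all the cuts around a source simultaneously. This leads to the following program. For real $r\in[0,\lambda]$, let $L(r)$ be the largest $R\geq0$ for which there are orientations $x^\sigma$, one for each $\sigma\in S$, such that
\begin{enumerate}
\item[(a)] $\mc_{x^\sigma}(\tau,\rho)\geq R$ for all $\sigma,\tau\in S$;
\item[(b)] $\mc_{x^\sigma}(\sigma,\rho)\geq R+r$ for all $\sigma\in S$;
\item[(c)] for each relay $v$, the out-degree $x^\sigma(\{v\})$ does not depend on $\sigma$.
\end{enumerate}
Set $L(r)=0$ for $r>\lambda$. Expressing (a) and (b) through flows gives a linear program of polynomial size. Clearly $L(0)=C_0$.

To see that the program is feasible, start from $x_{uv}=m_{uv}/2$. Apply (\ref{reor}) with $w(\sigma)=\lambda/2$, $w(\rho)=-\lambda/2$ and $w=0$ elsewhere, and call the result $x^\sigma$. This proves the first inequality in
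\begin{equation}\label{half}
\min\{\lambda/2,\lambda-r\}\leq L(r)\leq\lambda-r\qquad(0\leq r\leq\lambda),
\end{equation}
and the second follows from (b). Convex combinations of solutions show that $L$ is concave on $[0,\lambda]$.

\begin{theorem}\label{upper}
For every half-duplex network and every security level $r$,
\[
\widehat C(\N,f,r)\leq L(\min\{r,\mu\}).
\]
\end{theorem}

The proof must extract all the orientations $x^\sigma$, with common out-degrees at the relays, from a single code. We need a lemma for this. Say that $B$ \emph{splits} $T$ if both $T\cap B$ and $T\setminus B$ are nonempty. Let $U\supseteq T$ be finite. A real function $g$ on the subsets of $U$ is \emph{$r$-connected on $T$} if it is submodular, $g(\emptyset)=0$, and
\[
g(B)+g(U\setminus B)-g(U)\geq r\quad\text{whenever $B$ splits $T$}.
\]

\begin{lemma}\label{link}
If $g$ is $r$-connected on $T$, then there is $w:U\setminus T\to\mathbb R$ such that the function
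\[
g'(J)=\min_{B\subseteq U:\ B\cap T=J}\big(g(B)+w(B\setminus T)\big),\qquad J\subseteq T,
\]
is $r$-connected on $T$ and satisfies $g'(T)=g(U)+w(U\setminus T)$.
\end{lemma}
\begin{pf}
By induction, it suffices to remove one element $v\in U\setminus T$. Put $U'=U\setminus\{v\}$, and write $B+v$ for $B\cup\{v\}$. For real $\theta$, define
\[
g_\theta(B)=\min\{g(B),\,g(B+v)+\theta\},\qquad B\subseteq U'.
\]
This function is submodular, being obtained from a submodular function by minimizing over one coordinate. We need a value $\theta=w(v)$ for which $g_\theta$ is $r$-connected on $T$ and $g_\theta(U')=g(U)+\theta$.

Let $(B,C)$ and $(B',C')$ range over the partitions of $U'$ into two sets that both meet $T$. Since $g(B+v)+g(C)\geq g(U)+r$ already holds, it is enough to have
\begin{align*}
\theta&\geq-g(\{v\}), & \theta&\geq r+g(U)-g(B'+v)-g(C'+v),\\
\theta&\leq g(U')-g(U), & \theta&\leq g(B)+g(C)-g(U)-r.
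\end{align*}
We check that each lower bound is at most each upper bound. Three of the four comparisons follow directly from submodularity:
\begin{align*}
g(\{v\})+g(U')&\geq g(U),\\
g(\{v\})+g(B)+g(C)&\geq g(B+v)+g(C)\geq g(U)+r,\\
g(B'+v)+g(C'+v)+g(U')&\geq g(B'+v)+g(C')+g(U)\geq2g(U)+r.
\end{align*}
For the fourth, exchange $B'$ and $C'$ if necessary so that $B\cap B'$ and $C\cap C'$ both meet $T$. If neither choice worked, one of $B,C,B',C'$ would miss $T$. Then
\begin{align*}
g(B)+g(B'+v)+g(C)+g(C'+v)
&\geq\big[g(B\cap B')+g((C\cup C')+v)\big]+\big[g(C\cap C')+g((B\cup B')+v)\big]\\
&\geq2g(U)+2r,
\end{align*}
because each bracket involves two complementary subsets of $U$ that split $T$.
\end{pf}

\noindent{\bf Proof of Theorem \ref{upper}.}
A secure code remains secure at lower levels, so assume $r\leq\mu$. Note that $\mu\leq\lambda$. Fix a secure $(l,n)$ code, and put $R=l/n$.

\emph{Step 1: an orientation and a key function.}
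Let $\bY_{uv}$ be the sequence of all symbols on the link between $u$ and $v$. For each symbol sent from $u$ to $v$, take its entropy given the earlier symbols of $\bY_{uv}$, and let $na_{uv}$ be the sum of these entropies. By the chain rule, $a_{uv}+a_{vu}=H(\bY_{uv})/n$. The unused capacity of the link is
\[
b_{uv}=b_{vu}=m_{uv}-H(\bY_{uv})/n\geq0.
\]
So $x_{uv}=a_{uv}+b_{uv}/2$ is an orientation. Put $b(B)=\sum_{u\in B,v\notin B}b_{uv}$, and define
\[
g(B)=\frac1nH(\bY_{\delta(B)}|\bX_{\oB},\bM_S)+\frac12b(B).
\]
Note that $g(\emptyset)=g(V)=0$.

Expand $H(\bY_{\delta(B)}|\bX_{\oB})$ in order of time. Symbols entering $B$ contribute nothing, and the symbols from $u\in B$ to $v\notin B$ contribute at most $na_{uv}$. Therefore
\[
x(B)\geq\frac1nH(\bY_{\delta(B)}|\bX_{\oB})+\frac12b(B)=g(B)+\frac1nI(\bM_S;\bY_{\delta(B)}|\bX_{\oB}).
\]
Together with (\ref{need}), this gives
\begin{equation}\label{dom}
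x(B)\geq g(B)\ \text{ for all }B,\qquad x(B)\geq R+g(B)\ \text{ for source sides }B.
\end{equation}

\emph{Step 2: $g$ is $r$-connected on $T$.}
Let $\bQ_v=(\bX_v,\bY_{\delta(\{v\})})$ be everything seen by $v$, and put $h(B)=H(\bQ_B|\bM_S)$. The function $h$ is submodular, and $h(V)=\sum_vH(\bK_v)$. Since $\bQ_{\oB}$ and $(\bX_{\oB},\bY_{\delta(B)})$ determine each other,
\[
H(\bY_{\delta(B)}|\bX_{\oB},\bM_S)=h(\oB)-\sum_{v\notin B}H(\bK_v).
\]
This is submodular in $B$, and so is the cut function $b$. Hence $g$ is submodular. The same identity gives
\[
g(B)+g(\oB)=\frac1nI(\bQ_B;\bQ_{\oB}|\bM_S)+b(B)\geq\frac1nH(\bY_{\delta(B)}|\bM_S)+b(B),
\]
because both sides of the cut see $\bY_{\delta(B)}$.

Suppose $B$ splits $T$. By the definition of $\mu$, the set $\delta(B)$ contains a link $uv$ with $m_{uv}\geq r$. Let $W$ consist of $r$ of its edges. By (\ref{sec}),
\begin{equation}\label{par}
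H(\bY_{\delta(B)}|\bM_S)\geq H(\bY_W|\bM_S)=H(\bY_W)\geq H(\bY_{uv})-n(m_{uv}-r)=n(r-b_{uv}).
\end{equation}
As $b(B)\geq b_{uv}$, we obtain $g(B)+g(\oB)\geq r$.

\emph{Step 3: the orientations $x^\sigma$.}
Apply Lemma \ref{link} to $g$. It gives weights $w$ on the relays and a function $g'$ on the subsets of $T$. These do not depend on a choice of source.

Now fix $\sigma\in S$. The function $g'$ is also $r$-connected on $\{\sigma,\rho\}$, so a second application gives weights on $S\setminus\{\sigma\}$. Let $w^\sigma$ denote both sets of weights together. The resulting function on subsets of $\{\sigma,\rho\}$ is
\[
g''(J)=\min_{B\subseteq V:\ B\cap\{\sigma,\rho\}=J}\big(g(B)+w^\sigma(B\setminus\{\sigma,\rho\})\big),
\]
and $g''(\{\sigma,\rho\})=w^\sigma(V\setminus\{\sigma,\rho\})$. Complete the weights by
\[
w^\sigma(\rho)=-g''(\{\rho\}),\qquad w^\sigma(\sigma)=g''(\{\rho\})-g''(\{\sigma,\rho\}).
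\]
Then $w^\sigma(V)=0$. The quantity $g''(J)+w^\sigma(J)$ is at least $r$ for $J=\{\sigma\}$, and it is zero for the other three sets $J$. Thus $g(B)+w^\sigma(B)\geq0$ for all $B$, and $g(B)+w^\sigma(B)\geq r$ if $\sigma\in B$ and $\rho\notin B$.

By the first part of (\ref{dom}), we may apply (\ref{reor}) to obtain an orientation with $x^\sigma(B)=x(B)+w^\sigma(B)$. The second part of (\ref{dom}) gives (a) and (b). At a relay $v$, we have $x^\sigma(\{v\})=x(\{v\})+w(v)$, which is (c). Hence $R\leq L(r)$.
\hfill\rule{2mm}{2mm}\par\medskip

\begin{example}\label{ex2}
Return to Example \ref{ex}. Applying (\ref{six}) to $x^{t_1}$ gives $2(R+1)+2R\leq21$, so $L(1)\leq19/4$.

For equality, orient the links $t_1v_2$, $t_2v_1$, $v_1t_0$, $v_2t_0$, $v_0v_1$ and $v_0v_2$ entirely from the first node to the second. Put $x_{t_1v_0}=11/4$, $x_{t_2v_0}=7/4$ and $x_{v_1v_2}=1/2$. Then $t_1$ can send $3$ units to the sink through $v_2$. It can send a further $1+\frac54+\frac12$ units through $v_1$, along the routes $v_0v_1$, $v_0t_2v_1$ and $v_0v_2v_1$. The total is $23/4$. The mirror-image routes carry $3+1+\frac14+\frac12=19/4$ from $t_2$. Every relay has out-degree $7/2$.

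This orientation and its mirror image show that $L(1)=19/4$, and their average shows that $C_0=21/4$. Theorem \ref{main} below shows that $19/4$ is achievable securely.
\end{example}

\section{Lower Bound}\label{s4}
The program supplies one orientation for each source, whereas a code runs on only one. Condition (c) resolves this difficulty. A linear relay of out-degree $d$ imposes $d$ equations on its incident edges. Generic equations can be solved for \emph{any} $d$ of these edges. We can therefore run a code in one orientation and prove its security in the others.

A \emph{rearrangement} of a directed network $\G$ is a network obtained by reversing some edges without changing the out-degree of any relay.

\begin{theorem}\label{lower}
Let $R\geq1$ and $r\geq0$ be integers, and let $\G$ be a directed network with $\mc(\tau,\rho)\geq R$ for all $\tau\in S$.
\begin{enumerate}
\item[(i)] Suppose that for each $\sigma\in S$ there is a rearrangement $\G^\sigma$ with $\mc(\tau,\rho)\geq R$ for all $\tau\in S$ and $\mc(\sigma,\rho)\geq R+r$. Then $\widehat C(\G,f,r)\geq R$.
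\item[(ii)] Suppose that there is a rearrangement $\G^S$ with $\mc(S,\rho)\geq R+r$. Then $\widehat C_{us}(\G,f,r)\geq R$.
\end{enumerate}
In both cases, linear codes over $\F$ with keys only at terminals suffice.
\end{theorem}
\begin{pf}
We work over the infinite field $\KK=\F(D)$, where $D$ will represent one unit of delay. A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties can be met together, even with all coordinates in the infinite set $D\F[D]$.

\emph{Step 1: the relays.}
Give each node $v\neq\rho$ a matrix $A_v$ with rows indexed by $Out(v)$ and columns by $In(v)$. Place these matrices in an $E\times E$ matrix $A$ whose other entries are zero. If $I-A$ is invertible, let $F_\tau$ be the submatrix of $(I-A)^{-1}$ with rows $In(\rho)$ and columns $Out(\tau)$. Let $F_S=(F_\tau)_{\tau\in S}$.

Call $A$ \emph{good} if $I-A$ is invertible, $\operatorname{rank}F_\tau\geq\mc(\tau,\rho)$ for each source $\tau$, and $\operatorname{rank}F_S\geq\mc(S,\rho)$. Each rank condition is attained by routing along edge-disjoint paths, for which $A$ is nilpotent. So a generic $A$ is good. In particular, generic relay matrices can be completed to a good $A$ by suitable source matrices.

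The relay matrices alone define a space of columns and a space of rows:
\begin{align*}
\cY&=\{y\in\KK^E:\ y_{Out(v)}=A_vy_{In(v)}\text{ for all relays }v\},\\
\cZ&=\{z\in\KK^E:\ z_{In(v)}=z_{Out(v)}A_v\text{ for all relays }v\}.
\end{align*}
For each node $v$, define the bilinear form
\[
\beta_v(z,y)=z_{Out(v)}y_{Out(v)}-z_{In(v)}y_{In(v)}.
\]
These forms sum to zero, and those at relays vanish on $\cZ\times\cY$. Hence
\begin{equation}\label{cons}
\sum_{\tau\in S}\beta_\tau(z,y)=-\beta_\rho(z,y)\qquad(z\in\cZ,\ y\in\cY).
\end{equation}

Let $U_v\subseteq\KK^{\delta(\{v\})}$ be the graph of the linear map $A_v$ at a relay $v$. In a rearrangement, $v$ has the same number of incoming edges. For generic $A_v$, the space $U_v$ is therefore the graph of a map $A'_v$ from the new incoming edges to the new outgoing edges. The correspondence $A_v\mapsto A'_v$ is rational with a rational inverse, so it preserves generic properties.

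The matrices $A'_v$ define the same space $\cY$. Also, $z\in\cZ$ if and only if $\beta_v(z,\cdot)$ vanishes on $U_v$ for every relay $v$. Thus, after changing the sign of $z_e$ on each reversed edge, the space $\cZ$ and all forms $\beta_v$ are the same in both networks. We make this identification from now on.

Fix relay matrices for $\G$ with entries in $D\F[D]$ that can be completed to a good matrix in $\G$ and in each of the given rearrangements. We regard $Z\in\cZ^R$ as an $R\times E$ matrix, and put
\[
\Phi_Z(y)=\big(\beta_\tau(Z,y)\big)_{\tau\in S}\in(\KK^R)^S.
\]

\emph{Step 2: representing a generic $Z$.}
Work in any one of our networks, and let $A$ be a completion with $I-A$ invertible. For an $R\times In(\rho)$ matrix $P$, padded with zero columns, put $Z(A,P)=P(I-A)^{-1}$. The matrices of this form are exactly those with $Z_{In(v)}=Z_{Out(v)}A_v$ for all $v\neq\rho$. In particular, they belong to $\cZ^R$. If $Z=Z(A,P)$ and $y=(I-A)^{-1}u$, then
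\begin{equation}\label{inj}
\beta_\tau(Z,y)=Z_{Out(\tau)}u_{Out(\tau)}=PF_\tau u_{Out(\tau)}\qquad(\tau\in S).
\end{equation}

We claim that in $\G$, and in each $\G^\sigma$, a generic $Z\in\cZ^R$ equals $Z(A,P)$ for some good completion $A$ and some $P$, and has $\operatorname{rank}Z_{Out(\tau)}=R$ for all sources $\tau$.

Take a good completion $A^0$. All its matrices $F_\tau$ have rank at least $R$, so there is $P^0$ such that every $P^0F_\tau$ has rank $R$. Put $Z^0=Z(A^0,P^0)$. Choose an invertible $R\times R$ submatrix of $Z^0_{Out(\tau)}=P^0F_\tau$. Inverting the same submatrix of $Z_{Out(\tau)}$ gives a right inverse $J_\tau(Z)$ that is rational in $Z$ and defined at $Z^0$. Set
\[
A_\tau(Z)=A^0_\tau+J_\tau(Z)\big(Z_{In(\tau)}-Z_{Out(\tau)}A^0_\tau\big).
\]
Then $Z_{Out(\tau)}A_\tau(Z)=Z_{In(\tau)}$. At $Z=Z^0$ this completion equals $A^0$, so it is good for generic $Z$. The claim follows.

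\emph{Step 3: signals that the wiretapper cannot see.}
Fix $W$ with $|W|\leq r$, and let $\cY_W=\{y\in\cY:y_W=0\}$. We show that, for generic $Z$,
\begin{equation}\label{onto}
\Phi_Z(\cY_W)=(\KK^R)^S\ \text{ in case (i)},\qquad
\Big\{\sum_{\tau\in S}\beta_\tau(Z,y):y\in\cY_W\Big\}=\KK^R\ \text{ in case (ii)}.
\end{equation}
Both maps are linear in $Z$, so it suffices to find one such $Z$.

In case (i), choose $Z$ so that the rank of $\Phi_Z$ on $\cY_W$ is maximal and the claim of Step 2 holds in every $\G^\sigma$. We use a standard property of maximal rank \cite{Flanders}:
\begin{equation}\label{tan}
y\in\cY_W,\ \Phi_Z(y)=0\quad\Longrightarrow\quad\Phi_{Z'}(y)\in\Phi_Z(\cY_W)\ \text{ for all }Z'\in\cZ^R.
\end{equation}
Indeed, let $y_1,\ldots,y_k\in\cY_W$ map to a basis of $\Phi_Z(\cY_W)$. If (\ref{tan}) failed, the vectors $\Phi_{Z+\epsilon Z'}(y_i)$ and $\Phi_{Z'}(y)$ would be independent at $\epsilon=0$, and hence at some $\epsilon\neq0$. Since $\Phi_{Z+\epsilon Z'}(y)=\epsilon\Phi_{Z'}(y)$, the rank at $Z+\epsilon Z'$ would exceed $k$.

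Let $c=(c_\tau)_{\tau\in S}$ be a linear functional that vanishes on $\Phi_Z(\cY_W)$. Fix $\sigma$, work in $\G^\sigma$, and write $Z=Z(A,P)$ with $A$ good. Consider the vectors $y=(I-A)^{-1}u$ with $u$ supported on $Out(\sigma)$ and $y_W=0$. They lie in $\cY_W$. Their restrictions $y_{In(\rho)}=F_\sigma u_{Out(\sigma)}$ form a space $\Lambda$ of dimension at least $(R+r)-r=R$. For such $y$ and any $P'$, equation (\ref{inj}) shows that $\Phi_{Z(A,P')}(y)$ has component $P'y_{In(\rho)}$ at $\sigma$ and zero at every other source.

If $P\Lambda=\KK^R$, then $c_\sigma=0$. Otherwise $P$ is not injective on $\Lambda$, so one of these vectors $y$ has $y_{In(\rho)}\neq0$ and $\Phi_Z(y)=0$. By (\ref{tan}), $c_\sigma P'y_{In(\rho)}=0$ for all $P'$, and again $c_\sigma=0$. As $\sigma$ was arbitrary, $c=0$. This proves (\ref{onto}) in case (i).

In case (ii), take a good $A$ in $\G^S$, and let $u$ be supported on $\bigcup_{\tau\in S}Out(\tau)$. The corresponding space $\Lambda$ again has dimension at least $R$. By (\ref{inj}), $\sum_\tau\beta_\tau(Z(A,P),y)=Py_{In(\rho)}$. It remains to choose $P$ with $P\Lambda=\KK^R$.

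\emph{Step 4: the code.}
Return to $\G$. By Steps 2 and 3, some choice of source matrices and of $P$ gives a matrix $Z=Z(A,P)$ that satisfies (\ref{onto}) for all $W$ and has $\operatorname{rank}Z_{Out(\tau)}=R$ for all $\tau$. These rank conditions then hold for a generic choice. We may therefore take all entries of $A$ and $P$ in $D\F[D]$.

Let $\mathcal O\subset\KK$ be the ring of rational functions with no pole at $D=0$. Since $A\equiv0\pmod D$, the entries of $(I-A)^{-1}$ and of $Z$ lie in $\mathcal O$. Choose right inverses of the matrices $Z_{Out(\tau)}$ and of the finitely many surjections in (\ref{onto}). Let $\Delta\geq0$ be such that all of them have entries in $\mathcal O$ after multiplication by $D^\Delta$.

Take $n>\Delta$, and work in $\mathcal O/D^n\mathcal O=\F[D]/(D^n)$. Each terminal $t$, including the sink, independently draws a uniform vector $u_{Out(t)}$. Put $u_e=0$ on edges leaving relays. The network transmits the solution of $y=Ay+u$, with edge $e$ carrying the coefficient of $D^j$ in $y_e$ at time $j$. This is causal because $A\equiv0\pmod D$.

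Let $\bM_\tau$ be the coefficients of $D^\Delta,\ldots,D^{n-1}$ in $\beta_\tau(Z,y)=Z_{Out(\tau)}u_{Out(\tau)}$. By the choice of $\Delta$, the linear map $u_{Out(\tau)}\mapsto\bM_\tau$ is onto $\F^{R(n-\Delta)}$. A source that is given a uniform message can therefore use its key to draw $u_{Out(\tau)}$ uniformly from the preimage of that message. The joint distribution stays the same. The sink knows $y$ on its incident edges, so (\ref{cons}) gives it $\sum_\tau\bM_\tau$.

Finally, $y$ is uniform on the $\F$-space of solutions of the relay equations modulo $D^n$. Both $\bM_S$ and $\bY_W$ are linear functions of $y$. In case (i), (\ref{onto}) and the choice of $\Delta$ show that every value of $\bM_S$ is taken by a solution with $y_W=0$. Adding such a solution preserves the uniform distribution and leaves $\bY_W$ unchanged. Hence $\bM_S$ is independent of $\bY_W$. In case (ii), the same argument applies to $\sum_\tau\bM_\tau$. The rate $R(n-\Delta)/n$ tends to $R$.
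\end{pf}

We can now state the main result for half-duplex networks.

\begin{theorem}\label{main}
Let $\N$ be a half-duplex network. If $r\leq\mu$ or $r\geq\lambda/2$, then
\[
\widehat C(\N,f,r)=L(r).
\]
For every $r$, we have $L(r)\leq\widehat C(\N,f,r)\leq\frac{1+\sqrt2}{2}L(r)$.
\end{theorem}
\begin{pf}
For the lower bound, assume $R=L(r)>0$, and take a rational optimal solution. Choose a positive integer $k$ such that $kR$ and all $kx^\sigma_{uv}$ are integers. Replace each edge of $\N$ by $k$ parallel copies. Let $\G^\sigma$ direct $kx^\sigma_{uv}$ of the copies from $u$ to $v$. By (c), these networks are rearrangements of each other. Apply Theorem \ref{lower}(i) to any one of them, with rate $kR$ and level $kr$. An $(l,n)$ code for it is an $(l,kn)$ code for $\N$, and $r$ edges of $\N$ correspond to $kr$ copies. Thus $\widehat C(\N,f,r)\geq L(r)$.

Equality for $r\leq\mu$ follows from Theorem \ref{upper}. For $r\geq\lambda/2$, we have $L(r)=(\lambda-r)^+$ by (\ref{half}), and Lemma \ref{cut} applies.

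It remains to bound the ratio for $r\leq\lambda/2$. Put $c=C_0/\lambda\in[\frac12,1]$ and $t=r/\lambda$. Concavity and $L(\lambda/2)=\lambda/2$ give $L(r)\geq\lambda(c-t(2c-1))$. By Lemma \ref{cut},
\[
\frac{\widehat C(\N,f,r)}{L(r)}\leq\frac{\min\{c,1-t\}}{c-t(2c-1)}\leq\frac{c}{2c^2-2c+1}\leq\frac{1+\sqrt2}{2}.
\]
The second expression is nondecreasing in $t$ for $t\leq1-c$ and nonincreasing afterwards, which gives the middle inequality. The last one follows from $2c+1/c\geq2\sqrt2$.
\end{pf}

\begin{corollary}\label{euler}
For every Eulerian network and every $r$,
\[
\widehat C(\N,f,r)=\min\{C_{min},\,2C_{min}-r\}^+.
\]
\end{corollary}
\begin{pf}
The upper bound is Lemma \ref{cut}. Every set of nodes has equally many entering and leaving edges, so there are $C_{min}$ edge-disjoint paths from $\rho$ to any source $\sigma$. Reverse them to obtain a rearrangement $\G^\sigma$. Each source side containing $\sigma$ gains $C_{min}$ leaving edges, and the number leaving any other source side is unchanged. Now apply Theorem \ref{lower}(i).
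\end{pf}

In particular, security costs no rate on a full-duplex network as long as $r\leq C_{min}$. This range includes a wiretapper who observes every edge leaving a minimum cut.

\section{Capacity under User Security}\label{s5}
For user security, we need one orientation that serves each source and also makes the global cut large. These two demands never conflict.

\begin{lemma}\label{aug}
Let $\G$ be a directed network with $\mc(\sigma,\rho)\geq R$ for all $\sigma\in S$. Some of its edges can be reversed so that this property is kept and $\mc(S,\rho)=\lambda_S$.
\end{lemma}
\begin{pf}
Among all choices of directions with the stated property, maximize $\nu=\mc(S,\rho)$. The global source sides with exactly $\nu$ leaving edges are closed under intersection. Let $X$ be the smallest of them. Subject to maximizing $\nu$, choose the directions so that $|X|$ is as large as possible.

Suppose $\nu<\lambda_S$. Then some edge $e$ enters $X$. Let $d(B)$ count the edges other than $e$ that leave $B$. For any source side $B$, the edge $e$ leaves none of $X$, $B\cap X$ and $B\cup X$. Since $B\cup X$ is global and $B\cap X$ is a source side, submodularity gives
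\[
d(B)\geq d(B\cap X)+d(B\cup X)-d(X)\geq d(B\cap X)\geq R.
\]
If $B$ is global, the same inequalities give $d(B)\geq\nu$, with equality only if $B\supseteq X$.

Now reverse $e$. The stated property is kept, and $X$ has $\nu+1$ leaving edges. So either $\nu$ increases, or the smallest minimizing side strictly contains $X$. Both contradict our choice.
\end{pf}

\begin{theorem}\label{user}
For every $r$,
\[
\widehat C_{us}(\N,f,r)=
\begin{cases}
\min\{C_0,\ \lambda_S-r\}^+, & \text{if $\N$ is half-duplex},\\
\min\{C_{min},\ 2G_{min}-r\}^+, & \text{if $\N$ is Eulerian}.
\end{cases}
\]
\end{theorem}
\begin{pf}
Lemma \ref{cut} gives the upper bounds. For the lower bounds, assume that the right-hand side is positive.

In the half-duplex case, take a rational orientation attaining $C_0$, and replace each edge by $k$ directed copies as in the proof of Theorem \ref{main}. Lemma \ref{aug} gives a directed network $\G$ with $\mc(\sigma,\rho)\geq kC_0$ for all $\sigma$ and $\mc(S,\rho)=k\lambda_S$. Apply Theorem \ref{lower}(ii) with $\G^S=\G$, rate $k\min\{C_0,\lambda_S-r\}$ and level $kr$.

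In the Eulerian case, there are $G_{min}$ edge-disjoint paths from $\rho$ to $S$. Reversing them gives a rearrangement with $\mc(S,\rho)=2G_{min}$, and Theorem \ref{lower}(ii) applies.
\end{pf}

For the network of Example \ref{ex} with $r=1$, the secure, user secure and non-secure capacities are $19/4$, $5$ and $21/4$, respectively.

\medskip
\begin{rmk}
Theorem \ref{lower}(ii) also applies to the acyclic model, with $\G^S=\G$. There the sink has no outgoing edges, so only the sources use keys. The resulting rate $\min\{C_{min},G_{min}-r\}^+$ meets the user secure upper bound of \cite{XGL}, in the form proved for codes with source keys in \cite[Corollary 2]{BGY}. We make no claim about codes without keys.
\end{rmk}

\section{Conclusions}\label{s6}
We have determined the secure and user secure capacities of the sum on all Eulerian networks, and the user secure capacity on all half-duplex networks. The secure capacity of a half-duplex network is the value of an explicit linear program whenever $r\leq\mu$ or $r\geq\lambda/2$. In all these cases, the capacity is computable in polynomial time and does not depend on the field. Neither nonlinear coding nor keys at relays increase it.

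For $\mu<r<\lambda/2$, we have located the secure capacity of a half-duplex network only within a factor of $(1+\sqrt2)/2$. Our converse uses parallel edges in (\ref{par}), where redundancy among the tapped symbols is charged to the unused capacity of one link. We do not know whether redundancy spread over different links can raise the rate above $L(r)$.

\end{document}
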